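# Sensing and Communication Requirements for Teams of Identical Perimeter Defenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a team of identical defenders, confined to a curve, must sense and communicate to stop a team of intruders. We give a necessary and sufficient condition for perfect defense under any prescribed information structure in which news travels at least as fast as a defender and arrivals are noticed where they occur. For a convex target and independent intruders that are known at the start and no faster than the defenders, we derive an explicit policy. After an initial briefing it sends no messages, and each defender senses only the intruders directly in front of it. The following guarantees assume one capture per defender. On an open perimeter, the policy attains the full-information value from every initial configuration. If the engagement has bounded duration, a local look and two integers per defender replace the briefing. One bit per defender suffices whenever perfect defense is possible, and zero bits do not. On a closed perimeter with bounded duration, we give nearly matching bounds on the best score of short-range policies, which can be strictly worse than the full-information value.

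## I. Introduction

A large robot team guarding a fence or a compound cannot count on seeing the whole field or on keeping its radios. The optimal strategies known for perimeter-defense games assume both [1], [2].

Multi-player games are usually reduced to assignment problems, with one defender per intruder [3] or with pairs that close in from both sides [4]. Shishika, Paulos and Kumar [1] found a polynomial-time reassignment policy for closed convex perimeters. It is optimal when the defenders outnumber the intruders and the initial configuration meets a further condition. The policy reads the full state at every instant, and its authors leave local sensing and communication as an open problem.

That problem has been approached with learned messages [5], graph neural networks [6] and auctions [7]. The difficulty, noted in [5], is that one intruder can set off a cascade of reassignments among distant defenders. The recent CARE policy [8] uses no communication and performs well in experiments against streams of intruders on fixed routes. When all arrival points and times are known, the problem reduces to flows or matchings [9], [10]. To our knowledge, no decentralized policy has been proved optimal against a maneuvering team, and the amount of communication that optimality requires has not been determined.

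This paper makes four contributions. Items (ii)–(iv) assume independent intruders that are present from the start and whose projections on the perimeter are no faster than the defenders.

- **(i)** An exact condition for perfect defense against any set of attacks, under any information structure in the sense of Definition 2 (Theorem 1).
- **(ii)** A *silent* policy that needs only an initial briefing and one outward sensor beam per defender. On an open perimeter with single-use defenders, its worst-case score equals that of defenders who know the attack in advance. With reusable defenders, it stops every attack whenever such defenders can (Theorem 2).
- **(iii)** For engagements of duration at most $T$, results on removing the briefing. Perfect defense by any policy of range $R$ can be reproduced with one look to distance $R+3T$ and no messages, provided $2(R+T)$ is less than the perimeter length (Theorem 3). On an open perimeter with single-use defenders, optimal play takes two integers per defender, perfect defense takes one bit, and having no messages costs $\Theta(T/R)$ of the intruders in the worst case (Theorem 4).
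- **(iv)** For single-use defenders and bounded duration on a closed perimeter of length $L$, the best score of policies of range $R$, up to rounding and a factor $1-2(R+T)/L$ (Theorem 5).

The method replaces assignments by a count of the defenders to the left of each point in space and time. Solving for such a count by an extremal path is familiar from traffic flow [11] and tilings [12]. The lower bounds adapt covering and cut-and-paste arguments from distributed computing [13], [14].

Section II states the problem, and Section III recalls the local game bound. Section IV treats general information structures. Section V presents the silent policy, Section VI removes its briefing, and Section VII treats closed perimeters.

## II. Problem Statement

The perimeter is a curve with arc-length coordinate $s$. It is *open* if $s\in\mathbb R$, as for a straight fence, and *closed* if $s\in\mathbb R/L\mathbb Z$. We unroll a closed perimeter onto $\mathbb R$, so that each agent has one copy per period.

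There are $N_D$ defenders $D_i$ with positions $x_i(t)$ and maximum speed 1. They are numbered from left to right and start at $s_i=x_i(0)$. Let $F(s)$ be the largest $i$ with $s_i\le s$, or 0 if there is none. Let $n_D(I)$ be the number of defenders that start in an interval $I$.

An intruder $A_j$ *lands* at $(p_j,\tau_j)$ if it reaches the perimeter point $p_j$ at time $\tau_j>0$. Only defenders that start in the *landing interval* $[p_j-\tau_j,p_j+\tau_j]$ can be there in time. We consider two rules.

- **Single capture**, as in [1]: each captured intruder is met at its landing by its own defender, which is then *spent* and stays at that point.
- **Sequential capture:** a defender captures everything that lands at its position and remains available.

The score $Q$ is the number of intruders that land uncaptured, and *perfect defense* means $Q=0$. An *attack* is a complete description of what the intruders do, with finitely many landings (per period). A guarantee against every attack also holds against every feedback strategy.

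Section IV needs no further assumptions. The later sections use the following.

**Assumption 1.** There are $N_A$ intruders, all present at $t=0$. Each chooses a *flight* from its own nonempty set, independently of the others. Along every flight, $A_j$ has a 1-Lipschitz *shadow* $y_j(t)$ on the perimeter. The shadow *starts* at a fixed point $y_j$ and equals $p_j$ from the landing time on.

For a convex target and intruder speed $\nu\le1$, the nearest perimeter point is such a shadow, because projection onto a convex set does not increase distances. This remains true with obstacles, turning constraints, or unequal intruder speeds of at most 1. A *configuration* lists the initial positions of the defenders and the starting points and flight sets of the intruders.

**Assumption 2.** Every flight lands by time $T$.

In the game of [1], intruders may loiter. If $\nu<1$ and they start within distance $r$ of the target, the single-capture results that use Assumption 2 still apply, with $T=r/(\nu(1-\nu))$ (Appendix D).

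A policy is *silent* if each defender receives a briefing at $t=0$ and afterwards uses only a clock, its own position and a *crossing sensor*. This sensor identifies any intruder whose shadow is at the defender's position, and reports whether it lands there or on which side it leaves. For a smooth convex target it is a single outward beam. Defenders standing at the same point know their order, which is used only to break ties. Under sequential capture, a landed intruder must remain detectable at its landing point.

For lower bounds we use a much larger class. A policy is *$R$-local* on a family of configurations if each defender's path on $[0,T]$ is determined by the agents that start within distance $R$ of it, and by the complete flights of those intruders. Any protocol with bounded sensor range, bounded radio range and a fixed positive relay delay is $R$-local for some $R$. All policies are deterministic.

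**Problem.** *Under which information structures is perfect defense possible, and how little sensing and communication suffice to attain the optimal score?*

## III. Background

### A. Local Game Score

Under Assumption 1, let $n_A(I)$ be the number of intruders that can land with a landing interval contained in $I$.

**Property 1.** *Every landing interval of $A_j$ contains $y_j$. Hence disjoint intervals count disjoint sets of intruders.*

On an open perimeter put $s_0=-\infty$ and $s_{N_D+1}=+\infty$. The local game score of [1], [4] and its best sum over disjoint regions are

$$q(k,i)=n_A\big((s_k,s_i)\big)-(i-k-1),$$

$$P_0=0,\qquad P_i=\max_{k<i}\,[P_k+q(k,i)],\qquad Q_{\rm LG}=P_{N_D+1}.\tag{1}$$

If the intruders counted by $n_A(I)$ all land with intervals in $I$, at most $n_D(I)$ of them are captured. Doing this in disjoint regions gives an attack that scores at least $Q_{\rm LG}$ under single capture, even against defenders who know it in advance. This is the argument of [1, Theorem 1].

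### B. Safe Configurations

For points $z=(s,t)$ and $z'=(s',t')$, write $z\preceq z'$ if $|t-t'|\le s'-s$, and $z\prec z'$ if the inequality is strict. No defender can visit both points when $z\prec z'$.

A *volley* is a finite set of possible landings by distinct intruders. Under sequential capture we also require it to be totally ordered by $\prec$. Under either rule, its landings need distinct defenders. A volley lies *in $I$* if all its landing intervals do.

A configuration is *safe* if every volley in an interval $(a,b]$ has at most $F(b)-F(a)$ landings. On an open perimeter with single capture, this says $Q_{\rm LG}=0$. On a closed perimeter, the definition refers to the unrolled configuration, with different copies treated as distinct intruders.

## IV. Counting Functions

### A. From Counts to Motion

For an attack $\omega$ and points $z\preceq z'$, define the *demand* $d_\omega(z,z')$ as follows.

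- Under single capture, it is the number of intruders with $s<p_j\le s'$ and $\tau_j\le\min(t,t')$.
- Under sequential capture, it is 1 if $z\prec z'$ and $z'$ is a landing, and 0 otherwise.

**Definition 1.** A *counting function* for $\omega$ is an integer-valued function $H$ on $\mathbb R\times[0,\infty)$ with $H(s,0)=F(s)$ and

$$H(z')\ge H(z)+d_\omega(z,z')\quad\text{whenever } z\preceq z'.\tag{2}$$

On a closed perimeter we also require $H(s+L,t)=H(s,t)+N_D$.

**Lemma 1.** *If the defenders capture every landing of $\omega$, then*

$$H(s,t)=F(s)+\#\{i:x_i(t)\le s<s_i\}-\#\{i:s_i\le s<x_i(t)\}$$

*is a counting function.*

*Proof.* By the speed limit, a defender at or to the left of $z$ is at or to the left of $z'$. So $H(z')-H(z)$ counts the defenders that are to the right of $z$ but not of $z'$. The captors of the landings counted by $d_\omega(z,z')$ are distinct defenders of this kind. ∎

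The converse needs a correction for spent defenders. Among the intruders that have landed by time $t$, let $K=K(s,t)$ contain those with $p_j\le s$, and let $K_i$ contain those with $p_j\le x_i(\tau_j)$. Under single capture put

$$G_i(s,t)=H(s,t)+|K_i\setminus K|-|K\setminus K_i|.\tag{3}$$

At the defender's own position, the correction is a signed count of the landing sites it has passed. Under sequential capture put $G_i=H$. Discontinuous feedback is understood in the sense of Filippov [15].

**Lemma 2.** *Let $H$ be a counting function for $\omega$. Let every unspent $D_i$ move at unit speed, to the right if $G_i(x_i,t)<i$ and to the left otherwise. Under single capture, when $k$ intruders land at a point, let the $k$ lowest-numbered unspent defenders there stop. Then every landing is captured.*

*Proof.* Let $G$ be integer-valued and nondecreasing for $\preceq$ on some time interval. Its level line $\xi(t)=\inf\{s:G(s,t)\ge m\}$, when finite, is 1-Lipschitz, because $G(s+|t-t'|,t')\ge G(s,t)$. A robot that moves right where $G<m$ and left elsewhere heads for $\xi(t)$ at unit speed. Its distance from $\xi(t)$ cannot grow, so if it starts on the line, it stays there.

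Under sequential capture, $D_i$ therefore follows level line $i$ of $H$. At a landing $(p,\tau)$, (2) gives $H(s,\tau)<H(p,\tau)$ for all $s<p$. The defender numbered $H(p,\tau)$ is thus at $p$.

Under single capture, put $G=H-|K|$. On a closed perimeter, read the size of a set $X$ of landed intruders as $|X\setminus K(0,t)|-|K(0,t)\setminus X|$. We claim that the unspent defenders occupy the jumps of $G(\cdot,t)$, in order and with multiplicity, and that $D_i$ is on level line $i-|K_i|$.

This holds at $t=0$. Between consecutive landing times, (2) makes $G$ nondecreasing for $\preceq$. Since $G_i-i=G-(i-|K_i|)$, each defender follows its line up to the next landing time $\tau$.

Suppose $k$ intruders then land at $p$. Before $K$ is updated, (2) gives $G(p,\tau)\ge G(s,\tau)+k$ for all $s<p$. So at least $k$ unspent defenders are at $p$, and the lowest $k$ of them stop. The update removes $k$ jumps of $G$ at $p$. Each remaining defender at or to the right of $p$ drops $k$ levels and gains $k$ members of $K_i$, and those to the left are unaffected. The claim is preserved. ∎

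### B. General Information Structures

Fix the defenders' initial positions and an arbitrary nonempty set $\Omega$ of attacks. The intruders may be fast, coupled, or hidden until late in the game.

**Definition 2.** An *information structure* gives, for each point $z$, an equivalence relation $\sim_z$ on $\Omega$, read as "indistinguishable at $z$". It is periodic on a closed perimeter. If $\omega\sim_z\omega'$, we require:

1. $\omega\sim_{z'}\omega'$ for every $z'$ from which a defender can reach $z$, and for every $z'$ sufficiently close to $z$;
2. $\omega$ and $\omega'$ have the same number of landings at $z$.

A policy is *admissible* if, whenever $D_i$ is at $z$ under $\omega$ and $\omega\sim_z\omega'$, it is also at $z$ under $\omega'$.

The first condition says that news travels at least as fast as a defender and is available from the instant it arrives. Examples are full state feedback, delayed feedback and fixed sensors that broadcast at finite speed, each with landings noticed on the spot. The relations are prescribed and cannot depend on where the defenders go.

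A *chain* consists of points $z_0\preceq\dots\preceq z_m$ with $z_0=(a,0)$, and attacks $\omega_1,\dots,\omega_m$ with $\omega_k\sim_{z_k}\omega_{k+1}$. Its *load* is $\sum_k d_{\omega_k}(z_{k-1},z_k)$. It is *overloaded* if $z_m=(b,0)$ and its load exceeds $F(b)-F(a)$.

**Theorem 1.** *Consider either type of perimeter, either capture rule, and any information structure. An admissible policy with $Q=0$ for all $\omega\in\Omega$ exists if and only if no chain is overloaded.*

*Proof.* Suppose such a policy exists, and let $H_\omega$ be given by Lemma 1. We claim that $H_\omega(z)=H_{\omega'}(z)$ if $\omega\sim_z\omega'$. Otherwise, after exchanging the attacks if necessary, some defender has $x_i^\omega(t)\le s<x_i^{\omega'}(t)$. Then $s_i>s-t$, so under $\omega$ it visits a point $z'=(s-t+t',t')$ with $t'\le t$. Since $z$ is reachable from $z'$, it also visits $z'$ under $\omega'$. This forces $x_i^{\omega'}(t)\le s$, a contradiction. Summing (2) along a chain that ends at $(b,0)$ now bounds its load by $F(b)-F(a)$.

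Conversely, suppose no chain is overloaded. Let $H_\omega(z)$ be the maximum of $F(a)+\text{load}$ over chains that end at $z$ with last attack $\omega$. Starting a chain at $(s-t,0)$, and extending any chain to $(s+t,0)$, shows that

$$F(s-t)\le H_\omega(s,t)\le F(s+t).$$

So the maximum exists, and $H_\omega(s,0)=F(s)$. Appending one step gives (2), and translating chains gives periodicity. Appending the trivial step from $z$ to $z$ shows that $H_\omega(z)=H_{\omega'}(z)$ if $\omega\sim_z\omega'$. The feedback of Lemma 2 captures every landing and reads only information available where the defender stands. Appendix A verifies that it is admissible. ∎

The maximization is a longest-path problem over pairs $(z,\omega)$. The joint state of the defenders never appears in it.

## V. The Silent Defense Policy

Under Assumption 1, a counting function can be written down directly, and very little information is needed to evaluate it.

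### A. The Silent Defense Algorithm

For a set $S$ of intruders, define

$$\Phi(s,t,S)=\max\big\{F(a)+|V| : a\le s-t,\ V\text{ a volley in }(a,s+t]\text{ by members of }S\big\}.\tag{4}$$

Under sequential capture, every landing in $V$ must also be $\preceq(s,t)$. The volleys are those possible *initially*, so the briefing determines $\Phi$ once and for all. Under single capture, the largest $|V|$ for a given $a$ is just the number of members of $S$ counted by $n_A((a,s+t])$.

**Algorithm 1** (Silent defense, run by $D_i$)

1. Let $S_i$ be the set of intruders with $y_j\le s_i$.
2. When a shadow is at $x_i$, put that intruder in $S_i$. Remove it if the shadow leaves to the right.
3. Move right if $\Phi(x_i,t,S_i)<i$, and left otherwise.
4. Under single capture, stop as in Lemma 2, and ignore intruders that have already landed when applying step 2.

Informally, a defender runs to the right until the intruders on its left make it indispensable.

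### B. Performance Guarantees

**Lemma 3.** *Let the configuration be safe, and put $S(s,t)=\{j:y_j(t)\le s\}$. For every attack, $H(z)=\Phi(z,S(z))$ is a counting function.*

*Proof.* The empty volley and safety give $F(s-t)\le\Phi\le F(s+t)$, so $H(s,0)=F(s)$. Periodicity follows by translation.

Let $z\preceq z'$, and let $(a,V)$ attain the maximum at $z$. Since shadows are 1-Lipschitz, $S(z)\subseteq S(z')$. Also $s-t\le s'-t'$ and $s+t\le s'+t'$. Hence $(a,V)$ is feasible at $z'$.

Under single capture, each intruder counted by $d_\omega(z,z')$ lies in $S(z')\setminus S(z)$. Its landing satisfies $p_j-\tau_j>s-t\ge a$ and $p_j+\tau_j\le s'+t'$. All these landings can be added to $V$.

Under sequential capture, suppose $z\prec z'$ and $A_j$ lands at $z'$. Then $y_j(t)\ge s'-|t-t'|>s$, so $j\in S(z')\setminus S(z)$. Every landing in $V$ is $\preceq z\prec z'$, and $s'-t'>a$. So $z'$ can be added to $V$. ∎

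**Lemma 4.** *In a safe configuration, open or closed, Algorithm 1 guarantees $Q=0$.*

*Proof.* Under sequential capture $S_i=S(x_i,t)$, so the algorithm is the feedback of Lemma 2 for the function of Lemma 3. Under single capture, ignoring landed intruders has the same effect on the motion as the correction in (3). See Appendix B. ∎

### C. Saddle-Point Equilibrium

**Theorem 2.** *Let the perimeter be open, and let Assumption 1 hold.*

*(a) Under either capture rule, the following are equivalent: the configuration is safe; defenders who know the attack in advance can always achieve $Q=0$; a silent policy guarantees $Q=0$.*

*(b) Under single capture, for every configuration, a silent policy guarantees $Q\le Q_{\rm LG}$. Together with the attack of Section III-A, it forms a saddle point of the full-information game.*

*Proof.* (a) By independence, every volley extends to an attack. A volley in $(a,b]$ needs distinct defenders from $(a,b]$, so safety is necessary even with advance knowledge. Lemma 4 shows that it is sufficient for a silent policy.

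(b) We add at most $Q_{\rm LG}$ virtual defenders to make the configuration safe. Put $n_A^+(a,s)=\lim_{b\downarrow s}n_A((a,b))$ and

$$F^+(s)=\max_{k:\,s_k\le s}\,[\,k+P_k+n_A^+(s_k,s)\,].\tag{5}$$

On $[s_{i-1},s_i)$, the function $F^+-F$ is nondecreasing and right-continuous, and by (1) it lies between $P_{i-1}$ and $P_i$. The sequence $P_i$ is nondecreasing because $q(i-1,i)\ge0$. Thus $F^+-F$ rises from 0 to at most $Q_{\rm LG}$. Place virtual defenders at its jumps, with multiplicity.

Let $a<b$, and let $k$ attain (5) at $a$. Property 1 gives

$$n_A^+(s_k,b)\ge n_A^+(s_k,a)+n_A((a,b]),$$

since the two terms on the right count intruders with $y_j\le a$ and $y_j>a$, respectively. Hence $F^+(b)-F^+(a)\ge n_A((a,b])$, and the enlarged configuration is safe.

The real defenders run Algorithm 1 with $F^+$ and their indices in the enlarged team. Their motion does not depend on whether the others exist. By Lemma 4, an intruder scores only when a virtual defender is spent on it. If a real defender at the same point makes that capture instead, regard its index as virtual from then on. The score plus the number of unspent virtual defenders never increases, so $Q\le Q_{\rm LG}$. ∎

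The cascade of reassignments therefore requires no signaling during play.

## VI. Removing the Briefing

This section uses Assumptions 1 and 2. Only agents that start within distance $T$ of a point $p$ can land or capture there, which gives the following.

**Property 2.** *Under an $R$-local policy, the number of intruders that score at $p$ is determined by the agents starting in $[p-R-T,\,p+R+T]$ and their flights.*

### A. Defense without Messages

Let $\mathcal C$ be a family of configurations on one perimeter, such as all those allowed by a threat model. A configuration on $\mathbb R$, possibly infinite, is a *$w$-patchwork* of $\mathcal C$ if on every window $[x-w,x+w]$ it agrees with some member of $\mathcal C$.

**Theorem 3.** *Consider either capture rule. If the perimeter is closed, assume $2(R+T)<L$.*

*(a) If an $R$-local policy guarantees $Q=0$ throughout $\mathcal C$, then every $(R+T)$-patchwork of $\mathcal C$ is safe.*

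*(b) If every $w$-patchwork is safe, then a silent policy guarantees $Q=0$ throughout $\mathcal C$, with each defender's briefing limited to the agents that start within $w+2T$ of it.*

*Thus a perfect $R$-local policy can always be replaced by a silent one that looks once to distance $R+3T$.*

*Proof.* (a) Take a patchwork and any attack on it. Each defender's surroundings occur in a member of $\mathcal C$, so the policy prescribes its path. The attack on any window of radius $R+T$ extends to an attack on a member that matches that window. By Property 2, nobody scores anywhere. Every volley is therefore captured, so the patchwork is safe.

(b) Each defender assumes the worst about what it cannot see. Let $c\in\mathcal C$ be the true configuration, and write $u=s-t$. Let $\mathcal P(u)$ be the set of patchworks that agree with $c$ on $[u-w,\infty)$, with their functions $F$ normalized to agree with that of $c$ there. Define

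$$\tilde\Phi(z,S)=\max_{c'\in\mathcal P(u)}\Phi_{c'}(z,S').$$

Here $S'$ contains the intruders of $c'$ that start at or to the left of $u$, and the members of $S$ that start to the right of $u$. Safety gives $F(s-t)\le\tilde\Phi\le F(s+t)$.

Let $z\preceq z'$, and let $c'$ attain $\tilde\Phi(z,S(z))$. The set $\mathcal P(u)$ grows with $u$, so $c'$ is also available at $z'$. Extend the true attack to $c'$ by giving its other intruders arbitrary flights. At both $z$ and $z'$, the set $S'$ is then the actual set of shadows on the left. The intruders counted by $d_\omega(z,z')$ start to the right of $u$, so they belong to $c'$. The proof of Lemma 3, applied to $c'$, gives (2). Periodicity again follows by translation. Hence $\tilde\Phi(z,S(z))$ is a counting function, and Lemma 4 holds with $\tilde\Phi$ in place of $\Phi$.

It remains to see what $D_i$ must know. The value $\Phi_{c'}-F(u)$ involves only agents starting at or to the left of $s+t$. If two patchworks agree on $[u-w,u+w]$, joining the left part of one to the right part of the other gives a patchwork. So the possible left parts of $c'$ depend only on the restriction of $c$ to that window. Every point that $D_i$ can reach by time $T$ satisfies $s_i-2T\le u\le s+t\le s_i+2T$. A look to distance $w+2T$ thus determines both $\tilde\Phi-F(u)$ and $i-F(u)$. ∎

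### B. One-Time Communication

Now let all configurations be possible. In a *sweep*, each defender broadcasts once, in order from left to right, before play begins.

**Theorem 4.** *Let the perimeter be open, with single capture.*

*(a) A look and a sweep, both of range $O(T)$, let a silent policy guarantee $Q\le Q_{\rm LG}$. Each defender broadcasts two integers in $[0,N_A]$.*

*(b) To guarantee $Q=0$ in every safe configuration, one bit per defender suffices.*

*(c) With no messages, a look to distance $8mT$ lets a silent policy guarantee $Q\le Q_{\rm LG}+N_A/m$, for any integer $m\ge1$.*

*(d) The order in (c) is optimal. Take a straight fence and intruders of speed $\nu<1$ starting at distance $r$, with $T=r/(\nu(1-\nu))$. There is $c_\nu>0$ such that every $R$-local policy with $R\ge T$ concedes at least $c_\nu N_AT/R$ in some safe configurations with arbitrarily large $N_A$.*

*Proof.* For (a) and (b), the distant terms of (1), (4) and (5) collapse into one running backlog. Appendix C gives the details.

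(c) We use a variant of the shifting technique [16]. Divide the line into cells $(4Tk,4T(k+1)]$, grouped into blocks of $m$ cells. In each block, choose the leftmost of the cells in which the fewest intruders start. Ignore those intruders, and cut the line at the cell's midpoint. At most $N_A/m$ intruders are ignored.

Every other intruder has all its landing intervals inside its own piece. The values of the pieces therefore sum to at most $Q_{\rm LG}$. A defender that sees its own block and the two adjacent ones knows its piece and can apply Theorem 2(b) there.

(d) Put $\kappa=r\sqrt{1-\nu^2}/\nu$. A landing at offset $p$ from $y_j$ takes time at least $\sqrt{r^2+p^2}/\nu\ge|p|+\kappa$. So every landing interval contains $[y_j-\kappa,y_j+\kappa]$.

Start $n$ intruders at $\kappa,3\kappa,\dots,(2n-1)\kappa$ and $n-1$ defenders at $2\kappa,\dots,(2n-2)\kappa$. This configuration is unsafe. Adding a defender at either $0$ or $2n\kappa$ makes it safe, since each intruder then has its own defender within $\kappa$.

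For $n=\lfloor(R+T)/\kappa\rfloor+1$, the unsafe configuration is an $(R+T)$-patchwork of the two safe ones. By Theorem 3(a), the policy loses an intruder in one of them. Repeat the construction at widely separated sites, choosing a failing version at each. The score is at least $N_A/n$, and $n=O_\nu(R/T)$. ∎

## VII. Closed Perimeters

### A. The Best Local Score

Local defenders cannot tell a closed perimeter from its unrolled version, so regions longer than one lap matter. Let $W(a,b)$ be the largest sum of $n_A(I)-n_D(I)$ over finite, possibly empty, families of disjoint intervals $I=(a',b']\subseteq(a,b]$. Then $W(a,b)+W(b,c)\le W(a,c)$, and $W(0,mL)\le mN_A$ by Property 1. By Fekete's lemma we may define

$$Q_\infty=\lim_{m\to\infty}\frac{W(0,mL)}m=\sup_{m\ge1}\frac{W(0,mL)}m .$$

**Theorem 5.** *Let the perimeter be closed, with single capture and Assumption 1. A silent policy guarantees $Q\le\lceil Q_\infty\rceil$. If Assumption 2 holds and $2(R+T)<L$, then every $R$-local policy, even one designed for the given configuration, concedes at least*

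$$\Big(1-\frac{2(R+T)}L\Big)Q_\infty$$

*to some attack.*

*Proof.* Let $k=\lceil Q_\infty\rceil$ and

$$E(s)=\max_{m\in\mathbb Z:\ mL\le s}\,[W(mL,s)+mk].$$

If $m'L\ge s$, each term is at most $W(mL,m'L)+mk\le m'k$, so $E$ is finite. Moreover, $E(s+L)=E(s)+k$ and $E(b)-E(a)\ge W(a,b)$. Thus $E$ is nondecreasing, and

$$E(b)-E(a)\ge n_A((a,b])-n_D((a,b]).$$

The right side is unchanged when $a$ increases slightly, so the right-continuous version of $E$ satisfies the same inequality. Virtual defenders at its jumps, $k$ per period, make the configuration safe. The upper bound follows as in Theorem 2(b).

Now let an $R$-local policy have worst-case score $\bar Q$. Run it on the unrolled line against an attack, not necessarily periodic, that scores at least $W(0,mL)$ in $(0,mL]$. Consider a half-open stretch of length $\ell=L-2(R+T)$. By Property 2, the score in it depends only on agents that start in a half-open interval of length $L$. Their flights extend to a periodic attack, so that score is at most $\bar Q$. Hence $W(0,mL)\le\bar Q\lceil mL/\ell\rceil$. Let $m\to\infty$. ∎

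In particular, if also $2(R+T)Q_\infty<L$, no $R$-local policy improves on the silent one by more than one intruder.

### B. Illustrative Example

Unlike on an open perimeter, global observation during play can help. Take the unit disk and $\nu<1$. For an intruder at angle $y$ and distance $h$ from the disk, define its *core* as $[y-\kappa(h),y+\kappa(h)]$, where

$$\kappa(h)=\int_0^h\sqrt{\nu^{-2}-(1+\rho)^{-2}}\,d\rho .$$

This describes the one-on-one barrier [1], [4]. The planar gradients of $y\pm\kappa(h)$ have norm $1/\nu$, so the ends of the core move at speed at most 1. A defender in the core can stay in it and make the capture. Steepest descent of $y+\kappa(h)$ gives a landing interval of length $O_\nu(\kappa)$ that ends at the core's right end. Symmetrically, another begins at its left end.

Let $n$ be large, and put $\delta=2\pi/n$, $\theta=\sqrt{1-\nu^2/4}$ and $\eta=0.05(1-\theta)\delta$. For $0\le k<n$, place $D_k$ at $k\delta$ and $A_k$ at angle $(k+\frac12)\delta$. Give $A_0$ the value $\kappa=\delta/2-\eta$, and every other intruder $\kappa=0.6\delta$.

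*With full information the value is 0.* Let $D_0$ and $D_1$ move toward each other while the rest wait. Since $|\dot\kappa|\le\theta$ for $h\le1$, one of the two reaches the core of $A_0$ by time $\eta/(1-\theta)=0.05\delta$. At that moment every other core still contains both neighboring defenders. If $D_0$ arrived, assign each $A_k$ to $D_k$. Otherwise assign each $A_k$ to $D_{k+1}$.

*Local policies fail.* The unrolled interval $(0,2\pi+\delta)$ contains $n$ defenders and the cores of the $n+1$ intruders $A_0,\dots,A_n$. For each of these intruders, one of the two landing intervals above lies inside it. So $W(0,2L)\ge1$.

With $M$ copies of every agent, the full-information value is still 0, while $Q_\infty\ge M/2$. Since $T=O_\nu(1/n)$, for any fixed $R<\pi$ and large $n$, every $R$-local policy concedes a positive constant times $M$.

## VIII. Conclusion

For identical defenders on a curve, perfect defense under a prescribed information structure reduces to a longest-path problem. Against independent slow intruders it has an explicit solution that needs no communication during play. With single capture on an open perimeter, that solution is optimal. In a bounded engagement, its entire need for coordination is met by one sweep of short messages.

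Theorems 2–5 assume that all intruders are known at the start. Late detection is covered only by Theorem 1, whose condition we have not evaluated for streams of arrivals. Sensing is exact and continuous throughout. The full-information value on closed perimeters is not determined here. Unequal defender speeds and two-dimensional perimeters also lie outside the method, since a single count no longer describes the team.

## Appendix

### A. Admissibility in Theorem 1

Fix $\omega$ and $\omega'$, and let $U=\{z:\omega\sim_z\omega'\}$. This set is open and contains every point from which one of its points can be reached. Within $U$, the two attacks have the same landings and the same counting function.

We argue by induction over the finitely many landing times of both attacks. The hypothesis is that a defender located in $U$ in one play has had the same path in the other, and is spent in both or in neither.

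Take an unspent defender in $U$ and a point $(s,t)$ close to its path. The correction in (3) counts only landings with $p_j$ between $x_i(\tau_j)$ and $s$. These lie in $U$, because from each of them one can reach the segment joining $(x_i(t),t)$ to $(s,t)$. Hence $G_i$ is the same in both plays near the path. In each play the defender follows the sign change of $G_i-i+\frac12$, so its two paths cannot separate inside $U$.

At the next landing in $U$, the same unspent defenders are present in both plays, and the same ones stop. This completes the induction. Under sequential capture the argument is the same, without corrections or stopping.

### B. Proof of Lemma 4 under Single Capture

Adding an intruder to $S$ raises $\Phi(s,t,S)$ by 0 or 1. It raises it by exactly 1 if that intruder has a landing interval in $(s-t,s+t]$. Both statements also hold for $\tilde\Phi$.

Let $x_i$ be the path given by Lemma 2. At a position $s$, Algorithm 1 uses the set $S_i$ obtained from $S(s,t)$ by deleting $K\setminus K_i$ and adding $K_i\setminus K$.

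Suppose $s<x_i(t)$. Each deleted intruder has $x_i(\tau_j)<p_j\le s$, so

$$p_j-\tau_j>x_i(t)-t>s-t,\qquad p_j+\tau_j\le s+t.$$

Each deletion therefore lowers $\Phi$ by exactly 1, and $\Phi(s,t,S_i)\le G_i(s,t)<i$.

Suppose $s>x_i(t)$. Each added intruder has $s<p_j\le x_i(\tau_j)$, so

$$p_j-\tau_j>s-t,\qquad p_j+\tau_j\le x_i(t)+t<s+t.$$

Each addition raises $\Phi$ by exactly 1, and $\Phi(s,t,S_i)\ge G_i(s,t)\ge i$.

The algorithm thus steers toward $x_i(t)$ from both sides. By induction over the landing times, it produces the same paths as Lemma 2.

### C. Proof of Theorem 4(a) and (b)

An intruder can be captured only by a defender that starts within $2T$ of it. Split the team at every gap longer than $4T$, and give each group the intruders that start within $2T$ of it. The groups play independent games, and unassigned intruders cannot be captured at all. We may therefore consider a single group.

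Let $\lambda_j\in[y_j-2T,y_j]$ be the supremum of the left ends of the landing intervals of $A_j$. Put $\Lambda(a,b)=\#\{j:a<\lambda_j\le b\}$. For $a\le\xi$ and $b>\xi+4T$,

$$A_j\text{ has an interval in }(a,b)\iff a<\lambda_j\le\xi\ \text{ or }\ A_j\text{ has an interval in }(\xi,b),\tag{6}$$

and the two alternatives exclude each other. Indeed, if $A_j$ has an interval beginning at or before $\xi$, then $y_j\le\xi+2T$, and all its intervals end by $\xi+4T$. Statement (6) also holds with the endpoint $b$ included.

Define

$$Z(\xi)=\max_{k:\,s_k\le\xi}[k+P_k+\Lambda(s_k,\xi)]=\max_{a\le\xi}[F^+(a)+\Lambda(a,\xi)].$$

The second maximum is at least the first, by taking $a=s_k$, or $a$ very negative when $k=0$. It is at most the first because the intruders counted by $n_A^+(s_k,a)$ have $s_k<\lambda_j\le a$.

If $D_k$ is the last defender at or to the left of $\xi$, with $k=0$ if there is none, then $Z(\xi)=k+B_k+\Lambda(s_k,\xi)$, where

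$$B_0=0,\qquad B_k=\max\{P_k,\ B_{k-1}-1+\Lambda(s_{k-1},s_k)\}.$$

This is a form of Lindley's queueing recursion [17]. We have $0\le P_k\le B_k\le N_A$, since $P_l$ and $\Lambda(s_l,s_k)$ involve disjoint sets of intruders.

*(a)* Let each $D_k$ broadcast $P_k$ and $B_k$. Defender $D_i$ must evaluate $i-1+P_i$ from (1), the function $F^+$ on $[s_i-5T,s_i]$ from (5), and the function $\Phi$ from (4) with $F^+$ in place of $F$. Each is a maximum over a left endpoint.

For the first two, let $\xi$ lie $5T$ to the left of the right endpoint. For $\Phi$, take $\xi=s_i-5T$, and note that intruders with $\lambda_j\le\xi$ belong to $S_i$ throughout $[0,T]$. By (6), all terms with left endpoint at most $\xi$ combine into one. That term is $Z(\xi)$ plus the corresponding count with left endpoint $\xi$.

This term and the remaining ones involve only agents and broadcasts within $O(T)$ of $s_i$. The same is true of $B_i$ and of the index of $D_i$ in the enlarged team. Only differences between indices of nearby defenders enter the comparison in Algorithm 1.

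*(b)* In a safe configuration $P_k=0$ and $F^+=F$, so only $Z$ is needed. The intruders counted by $\Lambda(s_k,\xi)$ have landing intervals in $(s_k,\xi+2T]$. Safety therefore gives

$$0\le Z(\xi)-F(\xi)\le n_D\big((\xi,\xi+2T]\big).$$

For each $\xi\in2T\mathbb Z$, the defenders in the cell $(\xi,\xi+2T]$ can thus announce this number in unary. The first $Z(\xi)-F(\xi)$ of them broadcast 1, and the others broadcast 0. An empty cell represents 0. For $\xi'>\xi$,

$$Z(\xi')=\max\Big\{Z(\xi)+\Lambda(\xi,\xi'),\ \max_{\xi<s_k\le\xi'}[k+\Lambda(s_k,\xi')]\Big\}.$$

So each cell computes its bits from those of the previous cell, and every defender recovers the values of $Z-F$ that it needs.

### D. Loitering Intruders

Consider the game of [1] with $\nu<1$, initial distances at most $r$, and $T=r/(\nu(1-\nu))$. Declare that an intruder still in flight at time $T$ lands at its shadow.

Since $|y_j(T)-y_j|\le\nu T=T-r/\nu$, the declared landing interval contains the interval of the direct flight to the nearest perimeter point. So does the interval of any actual landing after time $T$. The declaration therefore changes none of the numbers $n_A(I)$.

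A defender spent on a declared landing follows that shadow from then on, using its crossing sensor, and captures the intruder if it ever lands. The upper bounds thus carry over. The lower bounds also carry over, because any declared landing in their attacks can be replaced by the direct flight.
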